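# Learning the states of deep and noisy continuous-variable circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known tomography algorithms for bosonic states made by interleaving Gaussian operations with $t$ non-Gaussian gates have a cost exponential in $t$ and assume a noiseless circuit. We remove both restrictions for polynomial phase gates, such as the cubic phase gate, under an energy condition and a general-position condition. An $n$-mode state prepared with up to $n$ such gates, at any depth and with arbitrary unknown Gaussian channels between them, can be learned in trace distance in polynomial time from heterodyne data. The reason is a collapse of depth: the state obeys the differential equations of a single layer of gates, written in a hidden complex canonical frame. General position holds with high probability after a small random perturbation of the gates, and we verify all the hypotheses for random lossy circuits.

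## I. Introduction

Which states of $n$ bosonic modes can be reconstructed efficiently from experimental data? Mele et al. [1] showed that an energy constraint is far from enough, whereas Gaussianity suffices. To interpolate, they considered pure states prepared with Gaussian unitaries and $t$ non-Gaussian gates, each involving $\kappa$ quadratures. For $\kappa t\le n$, they compress such a state into $\kappa t$ modes and learn it from $\mathrm{poly}(n)+O((nE/\varepsilon)^{2\kappa t})$ copies, where $E$ is the energy bound and $\varepsilon$ the trace-distance error. This is efficient only for constant $t$.

The Gaussian case has since been solved with optimal sample complexity [2], and states close to Gaussian ones have been studied [3]. Refinements of the non-Gaussian bound remain exponential in the number of non-Gaussian modes [4]. Extensive non-Gaussianity has been handled when it sits in one product layer: sample-efficiently for Gaussian-entanglable states [5], time-efficiently for Fock states followed by a Gaussian unitary [6], and query-efficiently for the corresponding unitaries [7]. Ref. [7] identifies the mixing of non-Gaussianity with entanglement as the obstacle to going further. For qubits, typical noiseless Clifford circuits with linearly many $T$ gates can be learned from their Choi states [8].

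Here we treat circuits in which non-Gaussian gates, entangling operations and noise alternate a linear number of times. The learner sees only the output state.

### Noisy $t$-doped states

Let $\hat{\mathbf R}$ be the vector of quadratures, with $[\hat R_k,\hat R_l]=i\Omega_{kl}$. We consider
$$
\rho=\mathcal G_t\circ\mathcal W_t\circ\cdots\circ\mathcal G_1\circ\mathcal W_1\circ\mathcal G_0\big(|0\rangle\langle0|^{\otimes n}\big).\tag{1}
$$
Each $\mathcal G_j$ is a Gaussian channel. Each $\mathcal W_j$ applies the phase gate $e^{if_j(\mathbf v_j\cdot\hat{\mathbf R})}$, with $\mathbf v_j$ a real unit vector and $f_j$ a real polynomial. This is a universal gate set [9]. For unitary $\mathcal G_j$, these are the $t$-doped states of [1] with $\kappa=1$.

The *skeleton* is the Gaussian circuit left after deleting the phase gates. Let $V_j$ be its covariance matrix just before gate $j$. Let $X_j$ be the matrix by which $\mathcal G_t\circ\cdots\circ\mathcal G_j$ multiplies first moments. Define
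$$
\mathbf b_j=\tfrac12X_j(V_j+i\Omega)\mathbf v_j,\qquad B=(\mathbf b_1,\bar{\mathbf b}_1,\dots,\mathbf b_t,\bar{\mathbf b}_t)\in\mathbb C^{2n\times2t}.
$$
The real part of $\mathbf b_j$ is the correlation of the skeleton's output with the quadrature of gate $j$. The imaginary part is proportional to its response to a kick at that gate. For a parameter $\Lambda\ge\max(n,2)$, we assume the following.

- **(A1) Bounded parameters.** The skeleton has energy at most $\Lambda$ at every step. Each $f_j$ has degree between $3$ and $d$, coefficients of modulus at most $\Lambda$, and leading coefficient of modulus at least $1/\Lambda$.
- **(A2) General position.** We have $t\le n$, and the smallest singular value of $B$ is at least $1/\Lambda$.
- **(A3) Finite dynamic range.** In the state entering gate $j$, the probability that $|\mathbf v_j\cdot\hat{\mathbf R}|>\Lambda$ is at most $(\varepsilon/\Lambda)^c$.

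In a noiseless passive circuit, (A2) asks that the modes hit by the gates, propagated to the output, be robustly linearly independent. No two gates need commute. Condition (A3) follows, with $\Lambda=O(nE/\varepsilon)$, if the intermediate states obey the $k$-th moment constraint of [1] for a constant $k\ge c$. We use the weaker form because the mean energy of cubic circuits can grow doubly exponentially [10].

**Theorem 1 (Tomography of noisy $t$-doped states).** *For each $d\ge3$ there are a constant $c$ and an algorithm with the following property. Let $\varepsilon\in(0,1)$ and let $\rho$ satisfy (A1)–(A3). Given $\Lambda$ and $\varepsilon$, the algorithm heterodynes $\mathrm{poly}(\Lambda/\varepsilon)$ copies of $\rho$ and performs $\mathrm{poly}(\Lambda/\varepsilon)$ arithmetic operations. With probability at least $9/10$, it outputs $O(n^2)$ parameters describing a state $\tilde\rho$ with*
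$$\tfrac12\|\rho-\tilde\rho\|_1\le\varepsilon .$$
*The parameters give an explicit formula for the characteristic function of $\tilde\rho$. They also give a preparation circuit with $t$ phase gates, up to one sign per gate. The signs are found as well under either of two promises:*

*(a) The skeleton's output is pure. This covers noiseless circuits, and passive networks with displacements and arbitrary mode-dependent loss.*

*(b) Each $\mathcal G_j$ consists of a Gaussian unitary, uniform loss or gain, and arbitrary additive Gaussian noise. The transmissivity from each gate to the output is at least $1/\Lambda$.*

*In these cases the output is a circuit on $O(n)$ modes with parameters of size $\mathrm{poly}(\Lambda)$, whose intermediate states are within $\varepsilon$ of states of energy $\mathrm{poly}(\Lambda)$.*

The exponents depend on $d$ but not on $t$. The algorithm is not told the number, order, directions or polynomials of the gates, nor the channels. There is no conflict with the lower bound of [1], which concerns arbitrary states compressible to $t$ modes.

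### Depth collapse

Propagating an annihilation operator through a noiseless circuit gives an operator that annihilates the output, called a *nullifier*. Its degree can reach $(d-1)^t$. It turns out that degree $d-1$ suffices, even with noise. Let $\chi(s)=\mathrm{Tr}[\rho\,e^{is\cdot\hat{\mathbf R}}]$.

**Theorem 2 (Depth collapse).** *If $B$ has rank $2t$, there are complex linear combinations $\ell_{j\pm},w_{j\pm}$ of $1$, $s_k$ and $\partial/\partial s_k$, with $[w_a,\ell_b]=\delta_{ab}$ and $[\ell_a,\ell_b]=[w_a,w_b]=0$, such that*
$$
\big(w_{j\pm}\mp if_j'(\ell_{j\pm})\big)\chi=0,\qquad j=1,\dots,t.
$$

These are the equations of the product $\prod_je^{if_j(y_{j+})-if_j(y_{j-})}$, with $\ell_a=y_a$ and $w_a=\partial/\partial y_a$. The order of the gates and all the noise are absorbed into a linear change of variables. That change need not be a physical operation, but it can be carried out on measured moments.

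### Typical circuits

**Theorem 3 (General position is typical).** *Let $t\le n$. Fix any Gaussian channels whose skeleton has energy at most $\Lambda$ and which satisfy $\|X_j^{-1}\|\le\Lambda$. Let $\mathbf v_j\propto\mathbf v_j^0+\mathbf g_j/\Lambda$, where $\|\mathbf v_j^0\|\le1$ and the $\mathbf g_j$ are independent standard Gaussian vectors. With probability at least $1-1/\Lambda$, the smallest singular value of $B$ is at least $\Lambda^{-O(1)}$.*

**Theorem 4 (Random lossy circuits).** *Fix $\alpha\in(0,1)$ and a real polynomial $f$ of degree at least $3$. Let the $\mathcal G_j$ be arbitrary passive lossy networks with $\|X_j^{-1}\|\le\mathrm{poly}(n)$, and let the $\mathbf v_j$ be independent and uniformly random. Let $f_j=\gamma f$, where $1/\mathrm{poly}(n)\le\gamma\le1$, $t\le n$ and $\gamma t\le n^{1-\alpha}$. For any $\varepsilon\ge1/\mathrm{poly}(n)$, with probability $1-o(1)$ the circuit satisfies (A1)–(A3) and promise (a) with $\Lambda=\mathrm{poly}(n)$.*

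For example, consider $n^{0.99}$ unit-strength cubic gates in sequence, acting on random quadratures of such a network. A circuit preparing the resulting mixed state can be learned in polynomial time.

## II. Discussion

For phase gates in general position, tomography stays efficient from a constant number of non-Gaussian gates up to $t=n$. This is the whole range covered by the compression theorem of [1]. The experiment is the same as for Gaussian states, with more moments recorded: for cubic gates, moments of order ten suffice at every depth.

The result has limits. The polynomial exponents are large and unoptimised. Kerr gates and non-Gaussian noise are not covered. For general Gaussian noise the state is learned, but we do not know how to find the $t$ signs efficiently. Finally, we have not shown that general position is necessary, and the complexity for $t>n$ remains open.

## III. Methods

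We use the conventions of [1], in which the vacuum has covariance matrix $\mathbb 1$. Running time counts real arithmetic operations, including standard matrix decompositions. The algorithm is as follows.

1. Estimate the moments of order at most $D=(d-1)^3+d-1$ by heterodyne detection.
2. Find the nullifiers as approximate kernels of moment matrices (Lemma S4).
3. Separate them into individual gates (Lemma S5).
4. Compute the covariances and response functions of variables *inside* the circuit (Lemma S6).
5. Read off an order for the gates and the Gaussian parameters (Lemma S7).
6. Under promise (a) or (b), determine the signs (Lemma S9).

Every step treats all gates of a given degree at once. Errors are therefore amplified a constant number of times, instead of once per gate.

Several ingredients are borrowed. The doubling of variables and the identities (S5) belong to the Schwinger–Keldysh formalism [11]. Recovering operators from kernels of correlation matrices goes back to [12], and step 3 is Jennrich's algorithm [13]. Theorem 3 is a smoothed analysis in the sense of [14]. The closest precedents for Theorem 2 are [8], where independence of Pauli rotations lets a Clifford unitary disentangle a Choi state, and [15], where circuit depth is traded for non-unitary maps. Complete proofs follow.

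# Supplemental material

## S1. Preliminaries

### Notation and basics

Put $\delta=(\varepsilon/\Lambda)^c$. A quantity is *bounded* if its norm is at most $\Lambda^{O(1)}$, and *small* if its norm is at most $\Lambda^{O(1)}\delta^{\Omega(1)}$. A number is *bounded away from zero* if its inverse is bounded. We write $x\approx y$ when $x-y$ is small.

All implied constants depend only on $d$. The constant $c$ is chosen last. It makes every small quantity below less than $\varepsilon$, and separates it by a known threshold from those bounded away from zero.

We use two standard perturbation bounds [16], for a bounded matrix $M$ and $M'\approx M$.

- **(P1)** Suppose the pseudo-inverse $M^+$ is bounded. After the small singular values of $M'$ are discarded, its kernel and pseudo-inverse are $\approx$ those of $M$.
- **(P2)** Suppose $M$ has an eigenbasis with bounded condition number, and the gaps between its distinct eigenvalues are bounded away from zero. Then the spectral projectors of $M'$ onto the corresponding clusters are $\approx$ those of $M$.

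Call a function *tame* if it equals $\int e^{i\xi y}d\nu(\xi)$ with $\int(1+\xi^2)\,d|\nu|$ bounded. Examples are constants, plane waves of bounded frequency, and functions with bounded support and four bounded derivatives. Let $h_1,h_2$ be tame, let $q,q'$ be real linear combinations of quadratures, and let $\psi$ be a unit vector. The Weyl relations and Duhamel's formula give
$$
\begin{aligned}
\|[h_1(q),h_2(q')]\|&\le\Lambda^{O(1)}|[q,q']|,\\
\|(h_1(q')-h_1(q))\psi\|&\le\Lambda^{O(1)}\big(\|(q'-q)\psi\|+|[q,q']|\big).
\end{aligned}\tag{S1}
$$
All gates preserve Schwartz space, which justifies the manipulations of unbounded operators below.

### Normal form

Dilate the channels using vacuum ancillas, and commute all Gaussian unitaries to the end. We obtain real linear combinations $\xi=(q_1,\dots,q_t,r_1,\dots,r_{2n})$ of the quadratures of a larger system, and a vector $\mu$. The state $\rho$ is that of the quadratures $\mu+r$ in the vector $U_t|0\rangle$, where
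$$U_j=e^{if_j(q_j)}\cdots e^{if_1(q_1)}.$$
The skeleton's first moments have been absorbed into the arguments of the $f_j$.

The Gram matrix $\Gamma=\langle0|\xi\xi^\intercal|0\rangle$ is bounded, and $\langle0|rq_j|0\rangle=\mathbf b_j$. It determines $\xi$ up to a passive unitary and idle modes. Conversely, any $\Gamma\ge0$ is realised on $2n+t$ modes by
$$\xi_\alpha=\textstyle\sum_k(\sqrt\Gamma)_{k\alpha}\,a_k^\dagger+\text{h.c.}\tag{S2}$$
Put $u_{kj}=i[r_k,q_j]$. Put $G_{kj}=i[q_k,q_j]$ if gate $k$ comes after gate $j$, and $G_{kj}=0$ otherwise. With $C=\mathrm{Re}\,\Gamma$, we have
$$
\Gamma=C-\frac i2\begin{pmatrix}G-G^\intercal&-u^\intercal\\u&-\Omega\end{pmatrix}.\tag{S3}
$$
A *datum* is a real tuple $\mathcal D=(G,u,C,\mu,f)$ together with an order of the gates, where $G$ is strictly lower triangular in that order and $C$ is symmetric. It is *physical* if the matrix (S3) is positive semidefinite. A physical datum defines a circuit and a state.

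Define the Heisenberg operators $Q_j=U_{j-1}^\dagger q_jU_{j-1}$, $F_j=f_j'(Q_j)$ and $R=U_t^\dagger rU_t$, and set $z=(Q,F,R)$. Since $e^{-if(q)}\xi e^{if(q)}=\xi+i[\xi,q]f'(q)$, we have $Q=q+GF$ and $R=r+uF$. That is,
$$
Az=\begin{pmatrix}q\\r\end{pmatrix},\qquad A=\begin{pmatrix}\mathbb 1&-G&0\\0&-u&\mathbb 1\end{pmatrix},\qquad\ker A=\{(Gb,b,ub):b\in\mathbb R^t\}.\tag{S4}
$$

**Lemma S1 (Regularisation).** *One can make bounded changes to $\mu$ and to the origins and linear terms of the $f_j$, leaving $\rho$ unchanged, and choose smooth functions $\phi_j$ such that the following holds. Let $\psi_j=U_j|0\rangle$, $z$ and the output $\rho_\circ$ refer to the circuit with $\phi_j$ in place of $f_j$.*

1. *The functions $e^{i\phi_j}$ and $\phi_j'$ are tame. We have $\phi_j=f_j$ on a bounded interval $I_j$, and $\|1_{q_j\notin I_j}\psi_{j-1}\|$ is small.*
2. *$\frac12\|\rho-\rho_\circ\|_1\le2t\sqrt\delta$.*
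3. *The moments of $\psi_j$ of any fixed order are bounded.*
4. *$\langle z\rangle=0$, and $\langle Q_j^2\rangle$ is bounded away from zero.*

*Proof.* Let $I_j$ be the window in (A3). Define $\phi_j$ by multiplying $f_j$ by a smooth cutoff equal to $1$ on $I_j$. Each replaced gate adds at most $2\sqrt\delta$ to the distance between the two state vectors. This gives items 1 and 2.

Let $m_k(j)$ be the largest norm of a product of at most $k$ canonical quadratures applied to $\psi_j$. Conjugating such a product by a gate adds only bounded functions of $q_j$ times shorter products. Hence
$$m_k(j)\le m_k(j-1)+\Lambda^{O(1)}m_{k-1}(j-1),$$
and item 3 follows by induction on $k$.

Next, split off the displacement $e^{i\langle F_j\rangle q_j}$ from each gate and commute it to the end. Absorb the resulting bounded constants into $\mu$ and the arguments of later gates. Do this for both $\phi_j$ and $f_j$, which preserves items 1–3. Now $\langle F\rangle=0$, so $\langle z\rangle=0$ by (S4).

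Finally, (A2) and the Cauchy–Schwarz inequality show that $\langle0|q_j^2|0\rangle$ is bounded away from zero. By item 3 and the uncertainty relation, so is $\langle Q_j^2\rangle=\|q_j\psi_{j-1}\|^2$. ∎

In what follows, $\psi_j$ and $\langle\cdot\rangle$ refer to this regularised circuit. In particular, $\mu$ is the first moment of $\rho_\circ$.

## S2. Depth collapse

Let $a$ range over the $2t$ *gate indices* $(j,\pm)$. Let $h=\prod_ah_a(y_a)$, where the factors are smooth with derivatives of polynomial growth. Define
$$
Z_h(s)=\langle0|h_{1-}(q_1)\cdots h_{t-}(q_t)\,e^{is\cdot r}\,h_{t+}(q_t)\cdots h_{1+}(q_1)|0\rangle,
$$
and extend linearly in $h$. Let $K_{ab}=K_{ba}$ be the vacuum expectation of the product of $q_a$ and $q_b$, taken in the order in which they appear here. Let $C_r$ be the output block of $C$.

Put $\mathsf S_k=is_k$ and $\mathsf R_k=-i\partial/\partial s_k$, so that $[\mathsf R_k,\mathsf S_l]=\delta_{kl}$. Let $\mathcal V$ be their complex span, with these operators as an orthonormal basis. A star denotes complex conjugation of the coefficients in this basis.

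**Lemma S2 (Hidden frame).** *There is a bounded basis $(\ell_a,w_a)_{a=1}^{2n}$ of $\mathcal V$, with the commutators of Theorem 2, such that for all $h$ and all gate indices,*
$$\ell_aZ_h=Z_{y_ah},\qquad w_aZ_h=Z_{\partial_ah}.$$
*For the other indices, $w_aZ_h=0$. Moreover, $\ell_{j-}=\ell_{j+}^*$ and $w_{j-}=w_{j+}^*$.*

*Proof.* Insert a linear operator $\xi$ anywhere in the product defining $Z_h$. Move its annihilation part to the right and its creation part to the left. Passing a factor $g(\xi')$ produces $g'(\xi')$ times the ordered vacuum expectation of $\xi$ and $\xi'$. Apply this to $\xi=q_a$, and to $\mathsf R_ke^{is\cdot r}=\frac12\{r_k,e^{is\cdot r}\}$. We get
$$
\begin{aligned}
Z_{y_ah}&=\textstyle\sum_bK_{ab}Z_{\partial_bh}+(B^\intercal\mathsf S)_aZ_h,\\
(\mathsf R-C_r\mathsf S)_kZ_h&=\textstyle\sum_bB_{kb}Z_{\partial_bh}.
\end{aligned}\tag{S5}
$$
The range of $B$ is invariant under conjugation. Append a real orthonormal basis of its orthogonal complement to obtain an invertible matrix $B_e$, and pad $K$ with zeros. Set
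$$w=B_e^{-1}(\mathsf R-C_r\mathsf S),\qquad\ell=B_e^\intercal\mathsf S+Kw.$$
These operators are bounded by (A2), and they act as claimed by (S5).

The symmetry of $C_r$ gives $[w_a,w_b]=0$. Then $[w_a,\ell_b]=(B_e^{-1}B_e)_{ab}=\delta_{ab}$ and $[\ell_a,\ell_b]=K_{ab}-K_{ba}=0$. Conjugating $B$ and $K$ exchanges the labels $+$ and $-$, which proves the last claim. ∎

*Proof of Theorem 2.* Take $h_{j\pm}=e^{\pm if_j}$. Then $\chi=e^{is\cdot\mu}Z_h$ and $\partial_{j\pm}h=\pm if_j'(y_{j\pm})h$. Apply Lemma S2 and conjugate its operators by $e^{is\cdot\mu}$. The algebraic part of that lemma uses only the rank of $B$. ∎

### Equivalent circuits

A *gauge transformation* $T$ consists of real numbers $\lambda_j\ne0$ and $c_j$, and signs $\sigma_j$. It fixes $R$ and $\mu$, and acts by
$$
(Q_j,F_j)\mapsto\Big(\lambda_jQ_j,\ \frac{\sigma_j}{\lambda_j}(F_j+c_jQ_j)\Big),\qquad(T\!\cdot\!f)_j(\lambda_jy)=\sigma_j\Big(f_j(y)+\frac{c_jy^2}2\Big).
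$$
The matrix $\mathbb 1+\mathrm{diag}(c_j)G$ is unit lower triangular. Hence $T\ker A$ is the kernel of a unique matrix $A'$ of the form (S4). Write $A'T=MA$ and put $C'=MCM^\intercal$. This defines a datum $T\!\cdot\!\mathcal D$, and a group action. We call $T$ a *sign flip* if all $\lambda_j=1$ and all $c_j=0$.

**Lemma S3 (Gauge invariance).** *If $\mathcal D$ is physical and all $\sigma_j=1$, then $T\!\cdot\!\mathcal D$ is physical. Whenever $\mathcal D$ and $T\!\cdot\!\mathcal D$ are both physical, they define the same state.*

*Proof.* The parameter $\lambda_j$ only rescales $q_j$. For $c_j$, write
$$e^{if_j(q_j)}=e^{-ic_jq_j^2/2}\,e^{i(T\cdot f)_j(q_j)}$$
and commute the Gaussian factor to the end. Each later operator $\xi$, whether some $q_k$ or some $r_k$, becomes $\xi-c_jG_{\xi j}q_j$, where $G_{\xi l}=i[\xi,q_l]$. For each gate $l$ preceding $\xi$, the coefficient $G_{\xi l}$ becomes $G_{\xi l}-c_jG_{\xi j}G_{jl}$. Substituting $q_j=Q_j-\sum_lG_{jl}F_l$ shows that $A'T=MA$, where $M$ is this linear change of the operators $\xi$. The rewritten circuit therefore has datum $T\!\cdot\!\mathcal D$.

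It remains to treat sign flips. For Schwartz functions $h_a(y)=\int\hat h_a(\eta)e^{i\eta y}d\eta$, the Weyl relations give
$$
Z_h(s)=\int\prod_a\hat h_a(\eta_a)\,\exp\Big(-\tfrac12\eta^\intercal K\eta-s^\intercal B\eta-\tfrac12s^\intercal C_rs\Big)\,d\eta.\tag{S6}
$$
Letting $h_{j\pm}\to e^{\pm if_j}$ boundedly and pointwise gives the characteristic function, up to the factor $e^{is\cdot\mu}$.

By (S3), the entries in (S6) are as follows, where a dot stands for either label:
$$K_{(k,\cdot),(j,\pm)}=C_{q_kq_j}\mp\tfrac i2G_{kj}\ \ (k>j),\qquad K_{(j,\cdot),(j,\cdot)}=C_{q_jq_j},\qquad B_{k,(j,\pm)}=C_{r_kq_j}\mp\tfrac i2u_{kj}.$$
A flip at $j$ negates $f_j$ and the $j$-th columns of $G$ and $u$, and leaves $C$ fixed. In (S6) this merely exchanges the integration variables $\eta_{j+}$ and $\eta_{j-}$. ∎

Thus (S6) describes the state even when the signs that make a datum physical are unknown. It is the formula referred to in Theorem 1.

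## S3. Learning the nullifiers

Let $Z=Z_h$ with $h_{j\pm}=e^{\pm i\phi_j}$. For a polynomial $X$ in $\mathsf S$ and $\mathsf R$, define $\omega(X)=(XZ)(0)$. Then $\omega(\mathsf S_kX)=0$, and the numbers $\omega(\mathsf R^\beta)$ are the symmetrically ordered central moments of $\rho_\circ$. These moments therefore determine $\omega$.

We write polynomials in symmetric order and use the Euclidean norm of their coefficients. A bounded canonical family is well conditioned, because commutators recover coefficients. At fixed degree, reordering a polynomial or expressing it in such a family thus changes its norm by a bounded factor.

Put $g_{j\pm}=\pm if_j'$, and $g_a=0$ for non-gate indices. Let $k_a=\deg g_a$ for gate indices, and define
$$N_a=w_a-g_a(\ell_a).$$
For every bounded $X$ of fixed degree,
$$\omega(XN_a)\approx0.\tag{S7}$$
For non-gate indices this is exact. For gate indices, $N_aZ$ is $Z$ with the factor $\pm i(\phi_j'-f_j')(q_j)$ inserted. By Lemma S1 and Cauchy–Schwarz, $\|(\phi_j'-f_j')(q_j)\psi_{j-1}\|$ is small. The monomials in $r$ produced by $X$ can be applied to the other vector, $\psi_t$, whose moments are bounded.

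Let $\mathcal L$ be the span of the non-gate $w_a$. Its elements annihilate every $Z_h$, and commute with each other and with the gate operators. We may therefore project the gate operators $\ell_a,w_a$ onto the orthogonal complement of $\mathcal L$, without changing their commutators or their action on $Z_h$. We use these projected operators from now on, except in the case $k=1$ of the next lemma.

For $2\le k\le d-1$, define
$$\mathcal V_k=\mathrm{span}\{\ell_a,w_a:k_a\ge k\},\qquad\mathcal N_k=\mathrm{span}\{N_a:k_a=k\}.$$
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $\mathcal V_k$. Also put $\mathcal P_1=\mathcal V$ and $\mathcal N_1=\mathcal L$. Finally, define
$$\Phi(X)=\big(\omega(\mathsf R^\beta X)\big)_{|\beta|\le(d-1)^3}.$$

**Lemma S4 (No spurious nullifiers).** *Let $X\in\mathcal P_k$ have unit norm. If $X\in\mathcal N_k$, then $\Phi(X)$ is small. In general, $\mathrm{dist}(X,\mathcal N_k)$ is at most $\Lambda^{O(1)}\|\Phi(X)\|$ plus a small quantity.*

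*Proof.* The first claim is (S7). For the second, note that $[N_a,\ell_b]=\delta_{ab}$ and $[N_a,N_b]=0$. Substitute $w_a=N_a+g_a(\ell_a)$ and move each $N_a$ to the right. This gives
$$X=P(\ell)+\textstyle\sum_aX_aN_a,\qquad\deg P\le(d-1)^2.$$
By (S7), for every $|\alpha|\le(d-1)^2$,
$$\omega(N^\alpha X)\approx\omega\big((\partial^\alpha P)(\ell)\big).$$
Move each $\mathsf S_k$ in $N^\alpha$ to the left. Since $N^\alpha$ has degree at most $(d-1)^3$, the left side has modulus at most $\Lambda^{O(1)}\|\Phi(X)\|$. The right side is $\alpha!P_\alpha$ plus a bounded combination of coefficients of $P$ of higher degree. Downward induction on $|\alpha|$, which takes a constant number of steps, bounds $\|P\|$ by $\Lambda^{O(1)}\|\Phi(X)\|$ plus a small quantity.

It remains to show that $\mathrm{dist}(X,\mathcal N_k)\le\Lambda^{O(1)}\|P\|$. For $k=1$, write $X=\sum_a(x_a\ell_a+x_a'w_a)$, so that $P=\sum_a(x_a\ell_a+x_a'g_a(\ell_a))$. For gate indices, $k_a\ge2$ and the coefficient of $\ell_a^{k_a}$ controls $x_a'$. The linear coefficients then control all the $x_a$.

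For $k\ge2$, write $X=\sum x_{\alpha\beta}\ell^\alpha w^\beta$. Subtract an element of $\mathcal N_k$ so that $\alpha_a<k_a$ in every term. This does not change $P$. The monomial $\ell^\alpha w^\beta$ contributes
$$\ell^\alpha\prod_a(\partial_a+g_a)^{\beta_a}1$$
to $P$. This polynomial has a unique term of top degree, with exponents $\alpha_a+k_a\beta_a$ and a coefficient bounded away from zero by (A1).

Because $\alpha_a<k_a$, these exponents determine $(\alpha,\beta)$. Downward induction on that degree therefore bounds every $x_{\alpha\beta}$ by $\Lambda^{O(1)}\|P\|$. ∎

Now define
$$
\mathsf Q_j=\frac{\ell_{j+}+\ell_{j-}}2,\quad\mathsf F_j=\frac{w_{j+}-w_{j-}}{2i},\quad\mathsf p_{Q_j}=-(w_{j+}+w_{j-}),\quad\mathsf p_{F_j}=i(\ell_{j+}-\ell_{j-}),
$$
and put $\mathsf z=(\mathsf Q,\mathsf F,\mathsf R)$ and $\mathsf p=(\mathsf p_Q,\mathsf p_F)$. Let $T_0$ denote the restriction of a gauge transformation $T$ to $(Q,F)$.

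**Lemma S5 (Recovering the frame).** *Suppose the moments of $\rho_\circ$ up to order $D$ are known with small error. Then, in polynomial time and with probability at least $0.98$, one can compute $T\mathsf z$, $T_0^{-\intercal}\mathsf p$ and $T\!\cdot\!f$ with small error. Here $T$ is an unknown gauge transformation with $T$ and $T^{-1}$ bounded. The gates are obtained in no particular order, and their polynomials up to additive constants.*

*Proof.* Lemma S4 and (P1) give $\mathcal L$. The space $\mathcal V_2$ consists of the elements that commute with $\mathcal L$ and are orthogonal to it. For $k=2,\dots,d-1$, given $\mathcal V_k$, the same two facts give $\mathcal N_k$. Once its gates are separated, $\mathcal V_{k+1}$ is their commutant in $\mathcal V_k$. These linear problems are well conditioned because the canonical family is bounded.

To separate the gates, view the degree-$k$ part of $X\in\mathcal N_k$ as a symmetric tensor. Contract $k-1$ of its slots with a linear functional $\theta$ on $\mathcal V$. This defines a map $M_\theta:\mathcal N_k\to\mathcal V$ with
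$$M_\theta N_a=-\gamma_a\theta(\ell_a)^{k-1}\ell_a,$$
where $\gamma_a$ is the leading coefficient of $g_a$. Hence $M_\theta^+M_{\theta'}$ has eigenvectors $N_a$, with eigenvalues $(\theta'(\ell_a)/\theta(\ell_a))^{k-1}$.

Take $\theta$ and $\theta'$ to be independent standard complex Gaussians. With high probability, all $|\theta(\ell_a)|$ are bounded and bounded away from zero. Given $\theta$, the difference of two eigenvalues factors into $k-1$ Gaussian variables, each with variance bounded away from zero. A union bound shows that (P1) and (P2) apply, except with probability $1/(50d)$. We thus obtain each $N_a$, and then each $\ell_a$, up to a complex scalar.

Normalise $\lambda\ell_a$ by the condition $\omega((\lambda\ell_a)^2)=1$. Since $\omega(\ell_{j\pm}^2)=\langle Q_j^2\rangle$, the number $\lambda$ is real, bounded and bounded away from zero. Normalise the nullifier to $N_a/\lambda$ by requiring commutator $1$ with $\lambda\ell_a$. Its linear part is $(w_a-g_a'(0)\ell_a)/\lambda$, which we take as the new $w_a$. Its other homogeneous parts give the new $g_a$.

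Finally, pair up the lines $\mathbb C\ell_a$ by conjugation. Label one member of each pair $+$, and define the operators labelled $-$ as the conjugates. Set $\sigma_j=1$ if the label is correct and $\sigma_j=-1$ otherwise. Substitution into the definitions gives the claim, with $c_j=-f_j''(0)$. ∎

## S4. From nullifiers to a circuit

Define
$$\Sigma=\omega(\mathsf z\mathsf z^\intercal),\qquad J=\omega(\mathsf z\mathsf p^\intercal),$$
where a factor $\mathsf R_k$ is always written on the left. Let $J_0$ consist of the $(Q,F)$ rows of $J$, and $J_R$ of the remaining rows.

**Lemma S6 (Covariance and response).** *The matrices $\Sigma$ and $J$ are real and bounded, and:*

1. *$\Sigma=\mathrm{Re}\langle zz^\intercal\rangle$, so $A\Sigma A^\intercal=C$.*
2. *$AJ=0$, and $J(Gb,b)=(Gb,b,ub)$ for all $b$. In particular, $J_0^2=J_0$.*
3. *In the order $Q_1,F_1,Q_2,F_2,\dots$, the matrix $J_0$ is lower triangular with diagonal $0,1,0,1,\dots$*

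*Proof.* By Lemma S2, $\mathsf Q_j$ and $\mathsf F_j$ insert half the anticommutator with $q_j$ and with $\phi_j'(q_j)$, respectively, at gate $j$. Two insertions at the same gate can also produce a term of the form $g(y_{j+})-g(y_{j-})$, which vanishes at $s=0$. With (S4), this proves item 1.

Now replace $\phi_j(y)$ by $\phi_j(y-\alpha_j)+\beta_jy$. At $\alpha=\beta=0$, Lemma S2 gives $\partial_{\alpha_j}Z=\mathsf p_{Q_j}Z$ and $\partial_{\beta_j}Z=\mathsf p_{F_j}Z$. For all parameter values, $\langle z\rangle=(\mathsf zZ)(0)$. Hence $J$ is the Jacobian of the map $(\alpha,\beta)\mapsto\langle z\rangle$ at zero.

By (S4), $A\langle z\rangle=0$ for all parameter values, so $AJ=0$. If $(\alpha,\beta)=(Gb,b)$, then $z+(Gb,b,ub)$ solves the perturbed Heisenberg equations. These equations are triangular and so have a unique solution. This proves item 2.

Finally, $Q_k$ depends only on the parameters of earlier gates, and $F_k=\phi_k'(Q_k-\alpha_k)+\beta_k$. This proves item 3. ∎

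The entries of $T\!\cdot\!\mathcal D$ can be exponentially large, so we cannot hope to estimate them directly. Instead we round the bounded matrices $J$ and $\Sigma$, and measure the error after undoing $T$.

**Lemma S7 (Rounding).** *From the output of Lemma S5 one can compute, in polynomial time, a datum $\tilde{\mathcal D}$ such that $\check{\mathcal D}=T^{-1}\!\cdot\!\tilde{\mathcal D}$ is physical and all its parameters are $\approx$ those of $\mathcal D$. Its order of gates may differ from the true one.*

*Proof.* Compute real matrices $\tilde J\approx TJT_0^{-1}$ and $\tilde\Sigma\approx T\Sigma T^\intercal$, with $\tilde\Sigma$ symmetric. For $j\ne k$, draw an arrow $j\to k$ if the $2\times2$ block $(k,j)$ of $\tilde J_0$ exceeds the error bound. By Lemma S6 this graph is acyclic. Order the gates compatibly with it.

In this order, set the entries of $\tilde J_0$ above the diagonal to zero, and set its diagonal to $0,1,0,1,\dots$. This is a small change. Let $P$ be the spectral projector of the resulting matrix for the eigenvalue $1$. By (P2), $P\approx T_0J_0T_0^{-1}$.

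The projector $P$ is a polynomial in a triangular matrix. Hence its block $P_{QF}$ is strictly lower triangular, and its block $P_{FF}$ is unit lower triangular. Define
$$
\tilde G=P_{QF}P_{FF}^{-1},\qquad\tilde u=\tilde J_R\begin{pmatrix}\tilde G\\\mathbb 1\end{pmatrix},\qquad\tilde C=\tilde A(\tilde\Sigma+\nu\mathbb 1)\tilde A^\intercal,
$$
where $\tilde A$ is built as in (S4) and $\nu>0$ is chosen below. Complete the datum with real estimates of $\mu$ and $T\!\cdot\!f$.

Since $P$ has rank $t$, its $F$-columns span its range. Therefore
$$\ker\tilde A=\{(x,\tilde J_Rx):x\in\mathrm{ran}\,P\}\approx T\ker A.$$
It follows that $\ker\check A\approx\ker A$. The latter is the graph of a bounded map, so $\check G\approx G$ and $\check u\approx u$. Moreover,
$$
\check C=\check AT^{-1}\tilde\Sigma T^{-\intercal}\check A^\intercal+\nu\,\check AT^{-1}T^{-\intercal}\check A^\intercal.
$$
The first term is $\approx C$. The second lies between $\nu\Lambda^{-O(1)}\mathbb 1$ and $\nu\Lambda^{O(1)}\mathbb 1$, because $\check A\check A^\intercal\ge\mathbb 1$. Choose $\nu$ to be a sufficiently large bounded multiple of the error bound. Then $\nu$ is small, and (S3) gives $\check\Gamma\ge\Gamma\ge0$. ∎

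**Lemma S8 (From parameters to trace distance).** *The state defined by $\check{\mathcal D}$ is $\approx\rho_\circ$ in trace distance. The intermediate states of its circuit are $\approx$ states of bounded energy.*

*Proof.* Realise both data by (S2). Since $\|\sqrt{\check\Gamma}-\sqrt\Gamma\|\le\|\check\Gamma-\Gamma\|^{1/2}$ [16], the coefficients of $\check q_j$ and $\check r_k$ are $\approx$ those of $q_j$ and $r_k$. Let $0\le\vartheta_j\le1$ be a smooth cutoff with bounded support, equal to $1$ on $I_j$. The function $e_j=\vartheta_je^{i\check f_j}$ is tame and has modulus at most $1$.

*Changing the gates.* By (S1) and Lemma S1,
$$e_j(\check q_j)\psi_{j-1}\approx e_j(q_j)\psi_{j-1}\approx\psi_j.$$
The factors are contractions, so these errors add. Thus $e_t(\check q_t)\cdots e_1(\check q_1)|0\rangle\approx\psi_t$.

*Changing the order.* Suppose $k$ follows $j$ in the true order but precedes it in the new one. Then $G_{kj}\approx\check G_{kj}=0$, so $[\check q_k,\check q_j]$ is small. By (S1), the at most $t^2$ exchanges that put the product in the new order have small total cost.

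*Removing the cutoffs.* The reordered product applied to $|0\rangle$ has norm $\approx1$, so each factor loses only a small amount of norm. If $\varphi$ is the vector entering factor $j$, then
$$\|(1-\vartheta_j)(\check q_j)\varphi\|^2\le\|\varphi\|^2-\|\vartheta_j(\check q_j)\varphi\|^2\approx0.$$
The cutoffs can therefore be removed at small total cost, in every partial product. In particular, $\check U_t|0\rangle\approx\psi_t$. The partial products with cutoffs have bounded energy, by the recursion in the proof of Lemma S1.

*Changing the output modes.* Add $n$ vacuum modes with quadratures $r'$, and put $H=r^\intercal\Omega r'$. Then $e^{i\tau H}r'e^{-i\tau H}=r'\cos\tau+r\sin\tau$. So $e^{-i\pi H/2}$ transfers the state of $r$ to the new modes. Define $\check H$ in the same way from $\check r$. For $\Psi=\psi_t\otimes|0\rangle$,
$$
\|(e^{-i\pi\check H/2}-e^{-i\pi H/2})\Psi\|\le\frac\pi2\sup_\tau\|(\check H-H)e^{-i\tau H}\Psi\|\approx0.
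$$
The last step holds because $\Psi$ has bounded fourth moments and $e^{-i\tau H}$ has a bounded symplectic matrix. The small displacement $\check\mu-\mu$ is handled by the same estimate. Tracing out the old modes completes the proof. ∎

**Lemma S9 (Signs).** *Under promise (a) or (b), the signs $\sigma_j$ of $T$ can be computed in polynomial time.*

*Proof.* (a) The output block of $\Gamma$ has rank $n$. Its range $\mathcal H$ contains every $\mathbf b_j$, and $\mathbb C^{2n}=\mathcal H\oplus\bar{\mathcal H}$. Let $\Pi$ be the involution of $\mathcal V$ equal to $\pm1$ on the components of $\mathsf R\mp\frac i2\Omega\mathsf S$. These two families represent left and right multiplication and commute with each other. So $\Pi$ preserves commutators, and $[\Pi X,X]=0$ for all $X\in\mathcal V$.

The operator $\beta\cdot(\mathsf R-C_r\mathsf S)$ has eigenvalue $+1$ if $\beta^\intercal\bar{\mathcal H}=0$, and eigenvalue $-1$ if $\beta^\intercal\mathcal H=0$. Hence $\Pi\mathcal L=\mathcal L$, and $\Pi w_{j\pm}=\pm w_{j\pm}$ modulo $\mathcal L$. It follows that
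$$[\Pi w_{j\pm},\ell_{j\pm}]=\pm1.$$
This number is unaffected by $\lambda_j$ and $c_j$. Evaluating it on the recovered operators reveals $\sigma_j$.

(b) Here $X_k^\intercal\Omega X_k=\tau_k\Omega$, with $\tau_k\ge1/\Lambda$ bounded. For vectors $z=(Q,F,R)$ and $z'=(Q',F',R')$, consider the following equation in unknowns $x_k$:
$$R^\intercal\Omega R'=\textstyle\sum_kx_k(Q_kF_k'-F_kQ_k').\tag{S8}$$
Impose it (i) for all pairs of columns of $J$, and (ii) for the $F_j$-column of $J$ and the $Q_j$-column of $\Sigma$, for each $j$.

We first check that $x=\tau$ is a solution. A vector in $\ker A$ describes a phase-space trajectory $\mathbf x$ that starts at zero. It is multiplied by the matrix of each channel, and is kicked by $-\Omega\mathbf v_kF_k$ at gate $k$, where $Q_k=\mathbf v_k\cdot\mathbf x$. A kick changes the symplectic product of two trajectories by $Q_kF_k'-F_kQ_k'$. The later channels multiply this change by $\tau_k$, which proves (i).

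In (ii), the first trajectory vanishes before gate $j$. From then on, the symmetrised covariance of the system's quadratures with $Q_j$ is also such a trajectory, since later ancillas are uncorrelated with $Q_j$. The same argument applies.

We next check that the system is well conditioned. Let $x=\tau+y$ have residual $\eta$. Equations (i) and item 2 of Lemma S6 give $|y_kG_{kl}|\le\Lambda^{O(1)}\eta$ for all $k,l$. For $k>j$, we have
$$J_{Q_kF_j}=i\langle[Q_k,Q_j]\rangle,\qquad J_{F_kF_j}=i\langle[F_k,Q_j]\rangle.$$
Both have modulus at most $\Lambda^{O(1)}\max_l|G_{kl}|$. For the first, this follows from $AJ=0$. For the second, commute $\phi_k'(q_k)$ through the gates between $j$ and $k$ using (S1), and then use $[\phi_k'(q_k),q_j]=-iG_{kj}\phi_k''(q_k)$.

Equations (ii) now give $|y_j|\langle Q_j^2\rangle\le\Lambda^{O(1)}\eta$, so the system has a bounded pseudo-inverse. The transformation $T$ rescales the columns used in (ii), recombines those used in (i) with bounded condition number, and multiplies the $k$-th summand of (S8) by $\sigma_k$. Least squares with $\tilde J$ and $\tilde\Sigma$ therefore returns $\sigma_k\tau_k$ with small error. ∎

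*Proof of Theorem 1.* Heterodyne $N=\lceil\delta^{-1/4}\rceil$ copies. By Lemma S1, the law of the record is within total variation $2tN\sqrt\delta$ of its law for $\rho_\circ$, and this is small. Heterodyning multiplies the characteristic function by $e^{-|s|^2/4}$. The moments of $\rho_\circ$ up to order $D$ are therefore bounded linear combinations of moments of the outcomes. By Lemma S1 and Chebyshev's inequality, all are estimated with small error with probability at least $0.98$.

Lemmas S5 and S7 produce the datum $\tilde{\mathcal D}=T\!\cdot\!\check{\mathcal D}$, which the algorithm outputs. By Lemma S3, flipping the signs $\sigma_j$ makes it physical. Every sign flip that makes it physical gives the state $\tilde\rho$ of $\check{\mathcal D}$, and so does formula (S6). By Lemmas S8 and S1, $\tilde\rho\approx\rho$. For $c$ large enough, the error is at most $\varepsilon$ and the failure probability is at most $1/10$.

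Under (a) or (b), Lemma S9 lets us assume that all $\sigma_j=1$. It remains to write the circuit with bounded parameters. By the proof of Lemma S3, $\tilde U_j=S_j\check U_j$, where $S_j$ is Gaussian and $S_{j-1}^\dagger S_j$ has a bounded symplectic matrix.

For a linear combination $\xi$ of quadratures, the Heisenberg equations give
$$\tilde U_j^\dagger\xi\tilde U_j=\xi_0+\alpha\cdot Q+\beta\cdot F,$$
with $\xi_0$ linear. Let $|\xi|_j$ be the least Euclidean norm of $(\xi_0,\alpha,\beta)$ modulo the relations $Q=q+GF$. It is computable from $\tilde{\mathcal D}$ by least squares.

Passing to $\check{\mathcal D}$ preserves the span of these relations and transforms $(\alpha,\beta)$ by $T_0^\intercal$. Since $\check{\mathcal D}$ is bounded, $|\xi|_j$ is within a bounded factor of the coefficient norm of $S_j^\dagger\xi S_j$. Symplectic eigenvalues are monotone, so the Williamson decomposition of $|\cdot|_j^2$ yields a Gaussian unitary $S_j'$ such that $S_j^\dagger S_j'$ has a bounded symplectic matrix.

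Insert $S_j'S_j'^\dagger$ after gate $j$. Each gate and intermediate state of the resulting circuit differs from its counterpart for $\check{\mathcal D}$ by bounded Gaussian unitaries. The energy bound follows from Lemma S8, whose beam splitter also extracts the output modes. ∎

## S5. Typical circuits

*Proof of Theorem 3.* The energy bound implies that $V_j$, $V_j^{-1}$ and $X_j$ are bounded. Work with the unnormalised $\mathbf v_j$, which are bounded with high probability. It suffices to find a bounded left inverse of the real matrix with columns $X_jV_j\mathbf v_j$ and $X_j\Omega\mathbf v_j$.

Fix $j$ and condition on the other vectors. Since $t\le n$, there are orthonormal $\mathbf n_1,\mathbf n_2$ orthogonal to the other $2t-2$ columns. Put $\mathbf e_i=X_j^\intercal\mathbf n_i$. The two columns of gate $j$, projected onto $\mathbf n_1$ and $\mathbf n_2$, have determinant $\Delta(\mathbf v_j)$, where
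$$
\Delta(\mathbf v)=(\mathbf e_1^\intercal V_j\mathbf v)(\mathbf e_2^\intercal\Omega\mathbf v)-(\mathbf e_2^\intercal V_j\mathbf v)(\mathbf e_1^\intercal\Omega\mathbf v).
$$
On the hyperplane $\mathbf e_1^\intercal\Omega\mathbf v=0$, this is a product of two linear forms. The first has norm bounded away from zero, because $\mathbf e_1$ lies in the hyperplane and $V_j^{-1}$ is bounded. The norm of the second is the distance from $\mathbf e_2$ to $\mathbb R\mathbf e_1$, which is also bounded away from zero.

Along some unit direction, $\Delta$ is therefore a quadratic whose leading coefficient is bounded away from zero. Conditioning on the other coordinates gives
$$\Pr[|\Delta(\mathbf v_j)|\le\eta]\le\Lambda^{O(1)}\sqrt\eta.$$
Take $\eta=\Lambda^{-O(1)}$ and apply a union bound. With probability at least $1-1/\Lambda$, all $t$ projected $2\times2$ matrices have bounded inverses. Each supplies two rows of the required left inverse. ∎

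*Proof of Theorem 4.* The skeleton is the vacuum, so (A1) and promise (a) hold. Theorem 3 with $\mathbf v_j^0=0$ gives (A2).

For (A3), let $d=\deg f$ and $L=n^{\alpha/(2d)}$. Cut $\gamma f$ off smoothly between $|y|=L$ and $|y|=2L$. The resulting function $\phi$ has derivatives of size $O(\gamma L^d)$. Let $\rho_j$ be the states of the cut-off circuit and $\hat E$ the energy operator. Fix an integer $m$, on which constants may now depend, and put
$$x_j^2=\mathbb E\,\mathrm{Tr}[\rho_j\hat E^{2m}].$$
Passive lossy networks do not increase this quantity.

Let $q=\mathbf v\cdot\hat{\mathbf R}$. Let $p$ be its conjugate quadrature, and $a$ the annihilation operator of their mode. A gate maps $\hat E$ to $\hat E+Y$, where $Y=\frac12(p\phi'+\phi'p+\phi'^2)$. Induction on $m$ gives
$$(\hat E+Y)^m=\hat E^m+\sum_{k=1}^mY_k\hat E^{m-k}.$$
Each $Y_k$ is a sum of $O(1)$ terms. Each term is a function of $q$ of size $O(\gamma n^{\alpha k})$, times a monomial of degree at most $k$ in $q$ and $p$.

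For uniformly random $\mathbf v$ and total photon number $\hat N$,
$$\mathbb E\,a^{\dagger k}a^k=\hat N(\hat N-1)\cdots(\hat N-k+1)\Big/\binom{n+k-1}k.$$
Since $\hat E\ge n/2$, it follows that $\mathbb E(a^\dagger a+1)^k\le O(1)(\hat E/n)^k$. Apply the triangle inequality to $(\hat E+Y)^m\sqrt{\rho_{j-1}}$ in the root-mean-square Hilbert–Schmidt norm. Because $\mathbf v_j$ is independent of $\rho_{j-1}$, this gives
$$
x_j\le x_{j-1}\Big(1+O(\gamma)\sum_{k=1}^mn^{(\alpha-1)k}\Big)\le x_{j-1}\big(1+O(\gamma n^{\alpha-1})\big).
$$
As $\gamma t\le n^{1-\alpha}$, we conclude that $x_j=O(n^m)$ for all $j$.

Hence $\mathbb E\langle q^{4m}\rangle=O(1)$ before every gate. The expected probability that $|q|>L$ is then $O(L^{-4m})$. The gate-by-gate comparison in Lemma S1 is symmetric in the two circuits, so it transfers this bound to the original circuit at the cost of a factor $O(t^2)$. Taking $m$ large and applying Markov's inequality proves (A3) with probability $1-o(1)$. ∎
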